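# In-Turn Training of Weak & Strong Experts Can Visit Every Split

Claude

*Autonomous unpublished manuscript*

## Abstract

Mowst (Zeng et al., 2024) classifies nodes with (1) a weak MLP expert and (2) a strong GNN expert. It trains them in turn, so that groups of nodes are split between the two. We determine how long this split can take to settle when each turn is solved exactly. Under the step confidence function, with ties leaving ownership unchanged, a split of $m$ groups changes at most $2^m-1$ times. We attain this bound on a two-class graph with $O(m)$ nodes and $O(m)$-bit features. The strong expert is a pretrained one-layer GCN without bias, so its turn is convex. The construction extends to every confidence function that Mowst allows. Under the step function, a variant keeps training accuracy near 0% until round $2^m$ and then reaches nearly 100%. Deciding the final prediction on one node is PSPACE-hard. For variance and entropy confidence, exponential running time and PSPACE-hardness persist when the weak expert is linear and both turns are run by gradient flow. All results are worst-case and use features of exponentially different magnitudes.

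## 1 Introduction

A mixture of experts has to learn both its experts and a division of labor among them. Mowst (Zeng et al., 2024) ties the two together through *confidence*. An MLP sees only a node's own features, and it passes the node to a GNN by predicting the uniform distribution. Training alternates between the experts, running each to convergence while the other is frozen.

Zeng et al. analyze one turn of this procedure. Their Theorem 2.4 shows that an optimal MLP claims a group of nodes with identical features when it can beat the GNN on that group, and abandons the group when the GNN is better. They then describe informally what repeated turns achieve: the experts specialize, and the MLP can remove noisy nodes from the GNN's training set. The natural improvement would be a guarantee on the number of rounds. One might expect such a guarantee at least when the GNN's own problem is convex.

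We show that, in the worst case, nothing improves on counting all possible splits. The obstacle to proving this is that training reinforces its own decisions. A GNN that loses a group stops fitting it, which makes the group harder to win back. Our construction must nevertheless make groups change hands exponentially often.

**Contributions.** All our instances have two classes and a one-layer GCN without bias as the strong expert. We find the exact worst-case number of split changes under exact turns and the step confidence function, and we extend the lower bound to every confidence function (§2.2). Under the step function, almost all of the gain in loss and accuracy can arrive in the last round (§2.3). Training can iterate an arbitrary Boolean circuit exponentially many times, so its outcome is PSPACE-hard to predict (§2.4). Finally, for the two standard dispersions, we replace the idealized weak turn by warm-started gradient flow (§2.5).

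## 2 In-Turn Training

§2.1 sets up the model, and §2.2–§2.5 state the results. All proofs are in Appendix A.

**Notations.** Labels are $\pm1$ and logarithms are natural. Write $\boldsymbol u=(\frac12,\frac12)$, $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=\log(1+e^{-t})$. The $N$ training nodes are partitioned into groups $\mathcal M_i$ of identical self-features. Group $i$ has label distribution $\boldsymbol\alpha_i$. A prediction $\boldsymbol p$ has average cross-entropy $L_i(\boldsymbol p)$ on this group, with minimum $\Delta_i=L_i(\boldsymbol\alpha_i)$. The strong expert's average loss on the group is $\mu_i$.

### 2.1 Training model

A *confidence function* is a map $C$ from predictions to $[0,1]$ that vanishes exactly at $\boldsymbol u$. This includes every function in Definition 2.1 of Zeng et al. Three examples are

$$C_{\rm step}(\boldsymbol p)=\mathbf 1[\boldsymbol p\ne\boldsymbol u],\qquad C_{\rm var}(\boldsymbol p)=(p_1-p_2)^2,\qquad C_{\rm ent}(\boldsymbol p)=1-H(\boldsymbol p)/\log 2,$$

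where $H$ is entropy. As in their §2.3, the weak expert may choose a separate prediction $\boldsymbol p_i$ for each group. With $c_i=C(\boldsymbol p_i)$, the training loss is

$$L_{\rm Mowst}=\frac1N\sum_i|\mathcal M_i|\big(c_iL_i(\boldsymbol p_i)+(1-c_i)\mu_i\big).$$

**Rounds.** Each round $r\ge1$ of their Algorithm 2 has two turns. The *weak turn* optimizes $\psi_i(\boldsymbol p)=C(\boldsymbol p)(L_i(\boldsymbol p)-\mu_i)$ on each group. The *strong turn* then minimizes $\sum_i(1-c_i)|\mathcal M_i|\mu_i$ exactly. The *split* $x^{(r)}$ is the bit vector with $x_i^{(r)}=\mathbf 1[c_i>0]$.

**Strong expert.** We use the GCN $\mathrm{softmax}(\hat AXW)$ of Kipf & Welling (2017). On our instances its optimal predictions are unique in every turn, and gradient flow converges to them.

**Initialization.** Unless stated otherwise, the strong expert is pretrained, which is one of the options used by Zeng et al. We regard pretraining as round 0, with all $c_i=0$. Its result does not depend on a random seed.

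**Definition 2.1.** A weak turn is *adequate* if $\psi_i(\boldsymbol p_i)\le\min\{\psi_i(\boldsymbol u),\psi_i(\boldsymbol\alpha_i)\}$ for every $i$.

Exact minimization is adequate. The part of Zeng et al.'s Theorem 2.4 that we need holds for all adequate turns.

**Proposition 2.2.** *After an adequate turn, $c_i=0$ if $\mu_i<\Delta_i$, and $c_i\ge C(\boldsymbol\alpha_i)$ if $\mu_i>\Delta_i$.*

### 2.2 Number of rounds

The usual potential argument gives an upper bound.

**Proposition 2.3.** *Suppose that $C=C_{\rm step}$, all turns are exact, and a group with $\mu_i=\Delta_i$ keeps its owner. If at most $m$ groups ever change owner, then the split changes at most $2^m-1$ times.*

Our main result attains this bound.

**Theorem 2.4.** *For every $m\ge1$ and $\gamma\in(0,1]$, there is a graph with $O(m)$ nodes, $O(m)$ features of $O(m\log(2/\gamma))$ bits each, and groups $\mathcal M_0,\dots,\mathcal M_m$, with the following property. Under adequate weak turns and any confidence function with $C(\frac23,\frac13)\ge\gamma$:*

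- *$\mathcal M_0$ always belongs to the strong expert.*
- *On the other groups, $x^{(0)},\dots,x^{(2^m-1)}$ run through all of $\{0,1\}^m$. The split is constant afterwards.*
- *Every change of owner moves a confidence between $0$ and a value of at least $\gamma$.*

*If the strong expert instead starts from uniform predictions, the split changes $\lfloor2^m/3\rfloor$ times after round 1.*

Every confidence function satisfies the hypothesis for some $\gamma$. The single graph with $\gamma=1/20$ works for $C_{\rm step}$, $C_{\rm var}$ and $C_{\rm ent}$. The function may even change between rounds, as a learned one would, provided the hypothesis continues to hold.

**Intuition.** The strong expert's turn can solve a linear program whose objective depends on the confidences. Such a program can evaluate a circuit on the current split. Reading the split has a side effect, however. If the program asks whether $x_i=b$ and the answer is yes, it reinforces that value, and $x_i$ cannot change in the next round. If the answer is no, the program learns $x_i$ without reinforcing it. Thus a bit can be both read and overwritten, provided it is first *guessed wrongly*.

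**Definition 2.5.** A *guessing program* consists of Boolean circuits for guesses $g_i(x_1,\dots,x_{i-1})$, $1\le i\le m$, and for a map $T:\{0,1\}^m\to\{0,1\}^m$. Bit $i$ is *locked* if $x_i=g_i$. One step keeps the locked bits and replaces each other bit $x_i$ by $T_i(x)$.

**Proposition 2.6.** *Given $\gamma\in(0,1]$ and a guessing program of size $s\ge m$, one can construct in polynomial time a graph with $O(s)$ nodes, $O(s)$ features of $O(s\log(2/\gamma))$ bits, and groups $\mathcal M_0,\dots,\mathcal M_m$. Under the training assumptions of Theorem 2.4, $c_0$ stays zero and every round performs one step of the program on the split.*

Theorem 2.4 follows by choosing a program that enumerates the Gray code (§3).

### 2.3 Cost of stopping early

Since the loss is bounded and non-increasing, most rounds of an exponentially long run change it very little. This does not make it safe to stop.

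**Theorem 2.7.** *Let $C=C_{\rm step}$ and let all turns be exact. For every $m\ge1$ and $\delta\in(0,\frac12)$, there is a graph with $O(m/\delta^2)$ nodes and features of $O(m+\log(1/\delta))$ bits such that:*

- *after every round $r<2^m$, training accuracy is at most $\delta$ and $L_{\rm Mowst}\ge(1-\delta)\log2$;*
- *after every round $r\ge2^m$, training accuracy is at least $1-\delta$ and $L_{\rm Mowst}\le\delta$.*

The jump is the denoising effect described by Zeng et al. In round $2^m$, the weak expert takes over six nodes that had prevented the GCN from fitting almost all the others.

### 2.4 Predicting the outcome

Could a different algorithm compute the result of training without running all the rounds? Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm can.

**Theorem 2.8.** *Fix any confidence function. Given a circuit $\Psi:\{0,1\}^m\to\{0,1\}^m$, one can construct in polynomial time a graph and a test node with the following property. Under adequate weak turns, Mowst's prediction on that node after round $r$ is the first bit of $\Psi^{\min\{r,\,2^m-1\}}(0^m)$. Consequently, deciding the final prediction is PSPACE-hard.*

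### 2.5 Training by gradient flow

The results above use the jump in confidence at $\mu_i=\Delta_i$. A local optimizer need not make this jump, because $\boldsymbol u$ can be a local minimum of $\psi_i$. Our last result needs no jump. Its weak expert is a linear softmax layer without bias, acting on one-hot self-features.

**Theorem 2.9.** *Let $C$ be $C_{\rm var}$ or $C_{\rm ent}$. Run each turn by gradient flow to its limit, starting from the current parameters. Suppose the weak expert's initial prediction is non-uniform on every group. Given $\Psi$, one can construct in polynomial time a graph and a test node whose prediction after round $r$ is the first bit of $\Psi^{\min\{\lfloor r/2\rfloor,\,2^m-1\}}(0^m)$.*

*Hence deciding the final prediction is PSPACE-hard, and a prediction can change $2^m-1$ times on a graph with $O(m^2)$ nodes.*

Here information is stored in small differences between the confidences of paired groups. Every turn in this construction reaches a global optimum of its own problem, so the delay comes from the alternation itself.

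## 3 Example

The program behind Theorem 2.4 uses the prefix parities $b_i=x_1\oplus\dots\oplus x_i$, with $b_0=0$. It guesses $g_i=1\oplus b_{i-1}$, so bit $i$ is locked exactly when $b_i=1$. It then flips the last unlocked bit, if there is one.

*Table 1: The run for $m=3$. In the split, a 1 marks a group on which the weak expert has positive confidence.*

| Round | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Split $x$ | 000 | 001 | 011 | 010 | 110 | 111 | 101 | 100 |
| Locked bits $b$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |

The locked bits count the rounds in binary. The final split differs from the first in only one group, yet training passes through every other split on the way.

## 4 Related Work

**Mixtures of experts and sample selection.** The model and the analysis of a single weak turn are due to Zeng et al. (2024). Later graph mixtures use Mowst as an empirical baseline (Zhou et al., 2026; Yue & Zhang, 2026). Recent theory studies the approximation and estimation error of routing (He et al., 2026). Under $C_{\rm step}$, in-turn training is a groupwise form of self-paced learning with fixed thresholds (Kumar et al., 2010). It is also related to iterative trimming, which converges quickly under statistical assumptions (Shen & Sanghavi, 2019). We know of no earlier lower bound on the number of Mowst rounds.

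**Slow local improvement.** The Gray-code path and our deformed cube follow Klee & Minty (1972). Exponential transients are known for symmetric threshold networks (Goles & Olivos, 1981) and for $k$-means (Vattani, 2011). Those bounds are exponential in a constant fraction of the number of units or points. Our bound equals the number of available states. It also tolerates confidences that vary arbitrarily within $[\gamma,1]$.

**Algorithms that simulate computation.** Combining a clock with a circuit is an established technique. It has been used for Hopfield networks in discrete and continuous time (Orponen, 1996; Šíma & Orponen, 2003), for the simplex method (Adler et al., 2014; Fearnley & Savani, 2015), and for $k$-means (Roughgarden & Wang, 2016). Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent. Encoding Boolean computation in a linear program goes back to Dobkin et al. (1979). We borrow these ideas, and supply a way to store and overwrite state using only Mowst's confidence and a convex logistic loss.

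## 5 Conclusion

With exact turns, in-turn training can exhaust all splits even when the strong expert's problem is convex. No choice of confidence function prevents this. For variance and entropy confidence, exponentially long runs also occur under gradient flow. A polynomial guarantee therefore needs further assumptions, such as conditions on the data. Whether randomly perturbed features suffice, as they do for $k$-means (Arthur et al., 2011), remains open.

## A Proof and Derivation

### A.1 Proofs of Propositions 2.2 and 2.3

*Proof of Proposition 2.2.* If $\mu_i<\Delta_i$, then $\psi_i(\boldsymbol p)>0=\psi_i(\boldsymbol u)$ for all $\boldsymbol p\ne\boldsymbol u$, so $c_i=0$. If $\mu_i>\Delta_i$, then

$$c_i(\mu_i-\Delta_i)\ge-\psi_i(\boldsymbol p_i)\ge-\psi_i(\boldsymbol\alpha_i)=C(\boldsymbol\alpha_i)(\mu_i-\Delta_i).\qquad\square$$

*Proof of Proposition 2.3.* After an exact weak turn, a group with $x_i=1$ has $\boldsymbol p_i=\boldsymbol\alpha_i$ and $\mu_i\ge\Delta_i$. A group with $x_i=0$ has $\mu_i\le\Delta_i$. The total loss after a round with split $x$ is therefore

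$$\Phi(x)=\sum_{i:x_i=1}|\mathcal M_i|\Delta_i+\min_W\sum_{i:x_i=0}|\mathcal M_i|\mu_i(W).$$

In the next weak turn, each change of owner lowers the total loss by $|\mathcal M_i||\mu_i-\Delta_i|>0$. The strong turn cannot raise it. Hence $\Phi$ strictly decreases at every change, and no split is revisited once left. $\square$

### A.2 A linear program that evaluates circuits

A *circuit* has gates $1,\dots,d$. Gate $k$ has one or two inputs, each a linear form $z_j$ with $0\le j<k$ or $z_0-z_j$ with $1\le j<k$. Let $I_k(z)$ be the minimum of these inputs, and define

$$P=\{z\in\mathbb R^{d+1}:\ z_0=1,\ \ 0\le z_k\le I_k(z)\text{ for all }k\}\subseteq[0,1]^{d+1}.$$

The *defining forms* of $P$ are $z_k$, $z_0-z_k$, and each input of gate $k$ minus $z_k$. At the point $z^\circ\in P$ with $z_k^\circ=2^{-k-1}$ for $k\ge1$, all of them are at least $2^{-d-1}$.

For $\theta>0$, call a linear form $w(z)=\sum_kw_kz_k$ *$\theta$-dominant* if every gate $k$ satisfies

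$$|w_k|\ge\theta+\sum_{j\text{ a descendant of }k}|w_j|.$$

Define $z^*\in P$ recursively by $z_k^*=I_k(z^*)$ if $w_k>0$, and $z_k^*=0$ otherwise. This point is Boolean. A gate with a positive coefficient computes the AND of its inputs, and a gate with a negative coefficient is switched off. Since inputs may be negated, gates with positive coefficients can implement any Boolean circuit with constant-factor overhead.

**Lemma A.1.** *If $w$ is $\theta$-dominant, then $w(z^*)-w(z)\ge\theta\|z-z^*\|_\infty$ for all $z\in P$.*

*Proof.* Put $e_k=I_k(z)-z_k$ if $w_k>0$, and $e_k=z_k$ otherwise. Then $e_k\ge0$. Let $S_k$ be the sum of $e_j$ over the ancestors of $k$. Induction on $k$ gives

$$|I_k(z)-I_k(z^*)|\le S_k,\qquad|z_k-z_k^*|\le e_k+S_k.$$

Thus $w_k(z_k^*-z_k)\ge|w_k|(e_k-S_k)$. Summing over $k$ and collecting the coefficient of each $e_j$ yields $w(z^*)-w(z)\ge\theta\sum_je_j\ge\theta\|z-z^*\|_\infty$. $\square$

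### A.3 The strong expert solves the linear program

**The graph.** Join each training or test node $v$ to its own unlabeled leaf. If $v$ is in group $i$, give it features $(\boldsymbol e_i,0)$ and give its leaf features $(-\boldsymbol e_i,2h_v)$. The GCN averages these to $(0,h_v)$. Its logit difference is then $\langle h_v,z\rangle$ for a free parameter vector $z$, and its loss on $v$ is $\ell(y_v\langle h_v,z\rangle)$.

We call $y_v\langle h_v,z\rangle$ the *margin* of $v$. By choosing $h_v$, we may prescribe a node's group, label and margin independently.

Three nodes with margins $z_0,z_0,-z_0$ form an *anchor*. Their total loss is $\Lambda(z_0)$, where $\Lambda(t)=2\ell(t)+\ell(-t)$. We have $\Lambda(t)\ge|t|$ and $\Lambda'=3\sigma-2$. The minimum is $\Lambda(\log2)=3H(\frac23,\frac13)$. On $[\frac12,1]$,

$$\Lambda''\ge\tfrac12,\qquad\Lambda\le3\log2-0.1.\tag{1}$$

**Instances.** Fix a circuit and an integer $\beta\ge1$. We use three kinds of training nodes, with weights $\omega_v\in[0,1]$ in the strong turn:

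- *Barrier nodes* have weight 1 and margin $K\varphi(z)$. There is at least one for each defining form $\varphi$.
- *Signal nodes* have margin $-\beta z_0-\varepsilon H_v(z)$, where $H_v$ is a linear form.
- *Plain nodes* have margin $z_0$, $-z_0$ or $0$. They include an anchor of weight 1.

Let $B$ be a power of two that exceeds $2^{d+2}$, $N$, $\sum_v\|H_v\|_1$ and a sufficiently large constant. Set $\varepsilon=B^{-6}$ and $K=\varepsilon^{-5}$.

Write the weighted loss as $J(z)=A(z_0)+E(z)+\mathrm{Bar}(z)$. Here $\mathrm{Bar}$ is the loss of the barrier nodes, $A$ is the loss of the other nodes with $\varepsilon$ replaced by zero, and

$$E(z)=\sum_{v\text{ signal}}\omega_v\big[\ell(-\beta z_0-\varepsilon H_v(z))-\ell(-\beta z_0)\big].$$

**Lemma A.2.** *Suppose $A$ is minimized at $t^*\in[0.6,0.7]$ and $w=-\sum_v\omega_vH_v$ is $\theta$-dominant. Then $J$ has a unique minimizer, of the form $t\bar z$ with $t\in[\frac12,1]$ and $\bar z\in P$. At this point every barrier node has loss below $\log2$, and*

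$$\|\bar z-z^*\|_\infty\le4\big(\varepsilon^2+\varepsilon B^2e^{-\beta/2}\big)/\theta.\tag{2}$$

*If $\beta=1$, then also $A(t)-A(t^*)\le9\varepsilon/B$.*

*Proof.* **Existence.** We have $J(z)\ge|z_0|$ and $J(z)\ge-K\varphi(z)$ for each defining form. Using the forms $z_k$ and $z_0-z_k$ gives $\|z\|_\infty\le2J(z)$. The margins span all linear forms, so $J$ is strictly convex. It therefore has a unique minimizer $\hat z$, to which gradient flow converges. Since $J(\hat z)\le J(0)\le B$, we have $\|\hat z\|_\infty\le2B$. Put $t=\hat z_0$.

**Comparison.** For every $s\in[\frac12,1]$ and $\zeta\in P$,

$$J(\hat z)\le A(s)+E(s\zeta)+\varepsilon^3.\tag{3}$$

To see this, evaluate $J$ at $s((1-\varepsilon^3)\zeta+\varepsilon^3z^\circ)$. Every defining form is at least $\varepsilon^4$ there, so $\mathrm{Bar}\le Be^{-1/\varepsilon}$. Since $\ell$ is 1-Lipschitz, $E$ differs from $E(s\zeta)$ by at most $B\varepsilon^4$. These two errors sum to at most $\varepsilon^3$.

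**Location.** We have $|E(z)|\le\varepsilon B\|z\|_\infty$. Taking $s=t^*$ in (3) gives

$$A(t)-A(t^*)+\mathrm{Bar}(\hat z)\le4\varepsilon B^2=4B^{-4}.$$

The function $A$ is convex, and $A''\ge\frac12$ on $[\frac12,1]$. Hence $|t-t^*|\le4B^{-2}$, and so $t\in[\frac12,1]$. Each barrier loss is below $\log2$, so every defining form is positive at $\hat z$. Thus $\bar z=\hat z/t\in P$.

**Proof of (2).** Since $0\le\ell''(x)\le e^{-|x|}$, Taylor's theorem gives, for $\zeta\in P$,

$$E(t\zeta)=-\varepsilon t\sigma(\beta t)\,w(\zeta)+R(\zeta),\qquad0\le R(\zeta)\le\varepsilon^2B^2e^{-\beta/2}.$$

Take $s=t$ and $\zeta=z^*$ in (3). Then

$$\varepsilon t\sigma(\beta t)\big(w(z^*)-w(\bar z)\big)\le\varepsilon^3+\varepsilon^2B^2e^{-\beta/2}.$$

Now use $t\sigma(\beta t)\ge\frac14$ and Lemma A.1.

**The case $\beta=1$.** The derivative of $s\mapsto E(s\bar z)$ has absolute value at most $2\varepsilon B$ on $[\frac12,1]$. Taking $s=t^*$ and $\zeta=\bar z$ in (3) gives $A(t)-A(t^*)\le\varepsilon^3+2\varepsilon B\cdot4B^{-2}\le9\varepsilon/B$. $\square$

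### A.4 Proof of Proposition 2.6

**The circuit.** For $i=1,\dots,m$ in order, include:

1. logic gates computing $g_i$ from the previously recovered bits;
2. two *read gates*, $k_i^+$ with input $g_i$ and $k_i^-$ with input $\neg g_i$;
3. logic gates computing the recovered bit $z_{k_i^+}\vee(\neg g_i\wedge\neg z_{k_i^-})$.

Then include logic gates computing $T$ from the recovered bits, with distinct output gates $o_1,\dots,o_m$. There are $d=O(s)$ gates.

Let $M$ be the least power of two with $M\ge16/\gamma$. Put $\tau=8/M\le\gamma/2$ and $M_k=M^{d+1-k}$. Define

$$F_i(z)=M_{k_i^+}z_{k_i^+}-M_{k_i^-}z_{k_i^-}+2z_{o_i}-z_0\qquad(1\le i\le m).$$

Let $V$ be the linear form with coefficient $M_k$ at each logic gate $k$, and $\mp\tau M_{k_i^\pm}$ at $k_i^\pm$. Set $F_0=-V-\sum_{i\ge1}F_i$.

**The nodes.** Take $\beta=1$. Each group $\mathcal M_i$, for $0\le i\le m$, receives three nodes with margins

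$$z_0,\qquad z_0,\qquad-z_0-\varepsilon F_i(z).$$

For $i\ge1$, label them so that $\boldsymbol\alpha_i=(\frac23,\frac13)$. Group $\mathcal M_0$ also receives an anchor and all barrier nodes. Duplicate a barrier node if needed, and label $\mathcal M_0$ so that $\boldsymbol\alpha_0=\boldsymbol u$. We can take $B=M^{O(d)}$, which gives the stated sizes.

**The strong turn.** Suppose $c_0=0$ and $c_i\in\{0\}\cup[\gamma,1]$ for $i\ge1$, and let $x$ be the split. Then $A$ is a multiple of $\Lambda$ by a factor of at least one, so $t^*=\log2$. Moreover, $w=V+\sum_{i\ge1}c_iF_i$. Its coefficients at the read gates are

$$w_{k_i^\pm}=\pm M_{k_i^\pm}(c_i-\tau),$$

and its coefficient at a logic gate $k$ lies in $[M_k,M_k+2]$. Hence $\tau M_k\le|w_k|\le2M_k$ for every gate. Since

$$\sum_{j>k}|w_j|\le4M_k/M=\tau M_k/2\qquad\text{and}\qquad\tau M_k/2\ge1,$$

the form $w$ is 1-dominant.

At $z^*$, gate $k_i^+$ equals $g_i\wedge x_i$ and gate $k_i^-$ equals $\neg g_i\wedge\neg x_i$. By induction, every bit is recovered correctly. If bit $i$ is locked, its active read gate makes $F_i(z^*)\ge1$ when $x_i=1$, and $F_i(z^*)\le-1$ when $x_i=0$. If it is unlocked, then $F_i(z^*)=2T_i(x)-1$. In both cases $|F_i(z^*)|\ge1$, and its sign gives the next value of bit $i$.

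**The next weak turn.** By (2), $|F_i(\bar z)-F_i(z^*)|\le8\varepsilon B^3\le\frac12$. For $i\ge1$,

$$3(\mu_i-\Delta_i)=\big[\Lambda(t)-\Lambda(\log2)\big]+\big[\ell(-t-\varepsilon tF_i(\bar z))-\ell(-t)\big].$$

The first bracket lies in $[0,9\varepsilon/B]$ by Lemma A.2. The second has the sign of $F_i(z^*)$. Its absolute value is at least $\varepsilon/8$, because $\ell(-x)$ has slope at least $\frac12$ for $x\ge0$. Therefore

$$\operatorname{sign}(\mu_i-\Delta_i)=\operatorname{sign}F_i(z^*),\qquad3|\mu_i-\Delta_i|\ge\varepsilon/16.\tag{4}$$

By (1) and Lemma A.2, the total loss of $\mathcal M_0$ is at most $|\mathcal M_0|\log2-0.1$, so $\mu_0<\Delta_0$. Proposition 2.2 now shows that the next split is one step of the program. It also gives $c_0=0$ and $c_i\in\{0\}\cup[\gamma,1]$ again. Induction from round 0 completes the proof. $\square$

### A.5 Proof of Theorem 2.4

Use the program of §3, which has size $O(m)$. Define the *rank* of a split by $\rho(x)=\sum_ib_i2^{m-i}$. This is a bijection onto $\{0,\dots,2^m-1\}$.

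If $i$ is the last unlocked bit, then $(b_i,\dots,b_m)=(0,1,\dots,1)$. Flipping $x_i$ complements all these digits, so it increases the rank by one. At the maximum rank, every bit is locked. Proposition 2.6 thus gives $\rho(x^{(r)})=\min\{r,2^m-1\}$.

Now suppose the strong expert starts from uniform predictions, so all $\mu_i=\log2$. Since $\psi_0$ is positive away from $\boldsymbol u$, round 1 gives $c_0=0$. It also gives $c_i\ge\gamma$ for all $i\ge1$. The induction in §A.4 then starts from $x=1^m$, which has $b=1010\cdots$. The number of remaining steps is $(0101\cdots)_2=\lfloor2^m/3\rfloor$. $\square$

### A.6 Proof of Theorem 2.7

Extend the Gray-code program by a bit $m+1$, with guess 1 and $T_{m+1}=\mathbf 1[\rho=2^m-1]$. This bit becomes 1 in round $2^m$ and then stays locked. Apply §A.4 with $\gamma=1$. Let $Q\ge3$ be an odd integer, and take $B>Q+1$.

Add a new parameter coordinate $\lambda$ and the following nodes:

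- in $\mathcal M_0$, $Q$ nodes of margin $\lambda$ and one of margin $-\lambda$, with balanced labels;
- in $\mathcal M_{m+1}$, three nodes of margins $-K\lambda,-K\lambda,K\lambda$, with labels in ratio $2:1$.

The label distributions are unchanged. The strong turn separates into the old problem in $z$ and the minimization of

$$Q\ell(\lambda)+\ell(-\lambda)+(1-c_{m+1})\Lambda(-K\lambda).$$

**Before round $2^m$.** While $c_{m+1}=0$, stationarity gives $|\Lambda'(-K\lambda)|\le(Q+1)/K\le\varepsilon^4$. By (1), $|-K\lambda-\log2|\le2\varepsilon^4$. Hence $-1/K<\lambda<0$, and the new triple's loss exceeds $\Lambda(\log2)$ by at most $2\varepsilon^8$. This cannot change the sign in (4).

The new nodes in $\mathcal M_0$ have total loss at most $(Q+1)(\log2+1/K)$, so $\mu_0<\Delta_0$ still holds. The program therefore runs as before. Meanwhile, the $Q$ nodes of margin $\lambda$ are misclassified, each with loss above $\log2$.

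**From round $2^m$ on.** Now $c_{m+1}=1$, so $\lambda=\log Q$. The $Q$ nodes are classified correctly. The new nodes in $\mathcal M_0$ have total loss at most $\min\{1+\log(Q+1),(Q+1)\log2\}$. The new triple's loss under the strong expert is at least $\Lambda(\log2)$. Thus neither group changes owner again.

The remaining $O(m)$ nodes each have Mowst loss at most 2. A sufficiently large $Q=O(m/\delta^2)$ gives both conclusions. $\square$

### A.7 Proof of Theorem 2.8

Fix a rational $\gamma\in(0,C(\frac23,\frac13)]$. Use $m$ Gray-code bits followed by two $m$-bit registers $R_0,R_1$. Let $\rho$ be the rank of the Gray-code bits, and put $p=\rho\bmod2$. Guess 0 on every bit of $R_p$ and 1 on every bit of $R_{1-p}$.

If $\rho<2^m-1$, let $T$ advance the Gray code, write $\Psi(R_p)$ into $R_{1-p}$, and clear $R_p$. Otherwise let $T$ be the identity.

By induction, $R_p=\Psi^\rho(0^m)$ and $R_{1-p}=0^m$. Indeed, the only locked register bits are the zeros of $R_p$, and $T$ preserves them.

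Add a logic gate $o$ computing the first bit of $R_p$. Give the test node the self-features of $\mathcal M_0$ and the logit difference $2z_o-z_0$. Its confidence is zero, so Mowst uses the strong expert. By (2), the predicted label is $+1$ exactly when $z_o^*=1$.

Finally, computing the first bit of $\Psi^{2^m-1}(0^m)$ is PSPACE-hard. Let $\Psi$ be the transition circuit of a halting polynomial-space machine on a given input. Encode the initial configuration as $0^m$, keep halting configurations fixed, and let the first bit indicate acceptance. No configuration repeats before halting, so $2^m-1$ steps suffice. $\square$

### A.8 Proof of Theorem 2.9

**Step 1: the weak turn.** All groups will have balanced labels. Gradient flow acts separately on each group's logit difference $\lambda$. Its objective is the smooth even function

$$\psi(\lambda)=C(\lambda)(L(\lambda)-\mu),\qquad L(\lambda)=\log\big(2\cosh(\lambda/2)\big).$$

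For $\lambda>0$, we have $C'>0$ and $\psi'=C'\cdot(\Theta-\mu)$, where $\Theta=L+L'C/C'$. Direct differentiation gives

$$\Theta_{\rm var}=L+\tfrac12\sinh^2(\lambda/2),\qquad\Theta_{\rm ent}=L+(\log2)\,C_{\rm ent}\,\frac{\sinh\lambda}{\lambda}.$$

Both have positive derivative and map $(0,\infty)$ onto $(\log2,\infty)$.

If $\mu<\log2$, the flow therefore converges to $0$, and the confidence is zero. If $\mu>\log2$, the flow from any $\lambda\ne0$ converges to $\pm\Theta^{-1}(\mu)\ne0$. The resulting confidence is $\kappa(\mu)=C(\Theta^{-1}(\mu))$. By compactness, there are rational constants $\kappa_1\in(0,1]$ and $\kappa_2$ with $\kappa_1\le\kappa'\le\kappa_2$ on $[1,2]$. Put $\Gamma=\lceil4\kappa_2/\kappa_1\rceil$.

**Step 2: a machine of latches.** We use $5m$ bits, called *latches*, and identify a state with its set of active latches. Whether a latch is *enabled* depends only on earlier latches.

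The first latches are $(i,0)$ and $(i,1)$, for $i=1,\dots,m$. Let $b_i$ be the OR of this pair, with $b_0=0$. Latch $(i,p)$ is enabled when $b_{i-1}=p$. Put $\rho=\sum_ib_i2^{m-i}$. The remaining latches form three $m$-bit registers, indexed modulo 3. All registers except $R_{\rho-1}$ are enabled.

For a set $X$ of latches, define $q=\mathrm{fil}(X)$ in order: latch $j$ is in $q$ if it is in $X$ and is enabled by the earlier part of $q$.

If $\rho<2^m-1$, let $S(q)$ consist of the enabled latch of the last zero digit $b_i$, together with the latches of $R_{\rho+1}$ at which $\Psi(R_\rho)$ is 1. Otherwise put $S(q)=\emptyset$. All latches of $S(q)$ are enabled in $q$. One machine step is

$$q\longmapsto\mathrm{fil}(q\cup S(q)).$$

When $\rho<2^m-1$, this sets $b_i=1$. That disables the active latch of $b_{i+1}$, which in turn disables that of $b_{i+2}$, and so on. Thus $\rho$ increases by one. The old register $R_\rho$ is disabled and cleared. Starting from $q=\emptyset$, the current register therefore holds $\Psi^\rho(0^m)$, and the other two are empty.

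**Step 3: the circuit.** For each latch $j$ in order, compute its enabling condition by logic gates from the earlier read gates. Feed this condition to a *read gate* with variable $q_j$ and an *amplifier* with variable $a_j$. Amplifiers have no descendants. Then compute $S(q)$ in distinct logic gates with variables $s_j$, and compute the first bit of $R_\rho$ in a logic gate $o$.

Let $d$ be the number of gates, $M=10\Gamma$ and $M_k=M^{2d-k}$. Write $U_j$ for the value of $M_k$ at the read gate of latch $j$. Define

$$F_j=U_j(q_j+a_j)+s_j,\qquad V=\sum_{k\text{ logic}}M_k^2z_k-\tfrac12\sum_j\big(U_j^2q_j+U_ja_j\big).$$

Consider $V+\sum_j\xi_jF_j$, where each $\xi_j$ lies in one of three ranges:

$$\text{off: }[0,\tfrac14],\qquad\text{low: }[\tfrac34,2\Gamma],\qquad\text{high: }[\tfrac34U_j,3\Gamma U_j].$$

Its coefficients are as follows.

- At $q_j$ it is $U_j(\xi_j-U_j/2)$, with absolute value in $[U_j^2/4,3\Gamma U_j^2]$. It is positive exactly when $\xi_j$ is high.
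- At $a_j$ it is $U_j(\xi_j-\frac12)$, with absolute value in $[U_j/4,3\Gamma U_j^2]$. It is positive exactly when $\xi_j$ is not off.
- At a logic gate $k$ it lies in $[M_k^2,2M_k^2]$, because $3\Gamma M_1\le M_d^2$.

If an amplifier descends from gate $k$, so does the corresponding read gate. The descendants of $k$ therefore have total absolute coefficient at most

$$6\Gamma\sum_{k'>k}M_{k'}^2\le M_k^2/8.$$

Hence the form is 1-dominant. At $z^*$, we have $q=\mathrm{fil}(\{j:\xi_j\text{ high}\})$. The active amplifiers are those of the enabled latches that are not off.

**Step 4: the nodes.** Take $B=2^{O(d)}$ sufficiently large, and set $\beta=16\log_2B$ and $\eta=\kappa_1\varepsilon/(2\beta)$. For each latch $j$, create groups $j^+$ and $j^-$ of $\beta$ nodes each. Group $j^\pm$ has one signal node with $H_v=\pm F_j$, and $\beta-1$ nodes of margin zero.

Group $\mathcal M_0$ has one signal node with $H_v=-\eta V$, all barrier nodes, and $200m\beta$ anchors. Duplicate a barrier node if needed, and balance the labels in every group. Then $N=O(md)$. Since $\eta\le1$, the requirements on $B$ can all be met.

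There are at most $11m$ signal nodes, and $\Lambda'(0.6)<-0.06$. Whenever $c_0=0$, it follows that $A'(0.6)<-12m\beta+11m\beta<0$ and $A'(\log2)>0$. Thus $t^*\in[0.6,0.7]$. Moreover,

$$w=\eta\Big(V+\sum_j\xi_jF_j\Big),\qquad\xi_j=\frac{c_{j^+}-c_{j^-}}{\eta}.$$

**Step 5: one round.** Suppose $c_0=0$ and every $\xi_j$ is off, low or high. Lemma A.2 applies with $\theta=\eta$. Since $e^{-\beta/2}\le B^{-8}$,

$$|F_j(\bar z)-F_j(z^*)|\le\frac{16\beta}{\kappa_1}B^{-5}\le\frac1{4\Gamma}.\tag{5}$$

The signal node in $\mathcal M_0$ has loss at most $\beta+1$. By (1), the anchors save at least $20m\beta$ relative to a loss of $\log2$ per node. Hence $\mu_0<\log2$, and $c_0$ stays zero.

For the other groups,

$$\mu_{j^\pm}=\frac{(\beta-1)\log2+\ell\big(-\beta t\mp\varepsilon tF_j(\bar z)\big)}{\beta}\in[1,2].$$

Note that $F_j(\bar z)\ge0$. By the mean value theorem, $\mu_{j^+}-\mu_{j^-}$ lies between $\frac{\varepsilon}{2\beta}F_j(\bar z)$ and $\frac{2\varepsilon}{\beta}F_j(\bar z)$. By Step 1, the next weak turn keeps these groups' logits nonzero and gives

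$$F_j(\bar z)\le\xi_j^{\rm new}\le\Gamma F_j(\bar z).$$

At $z^*$ we have $q_j\le a_j$. Together with (5), this shows that $\xi_j^{\rm new}$ is high if $a_j=1$, low if $a_j=0$ and $s_j=1$, and off otherwise.

**Step 6: two rounds make one step.** Suppose that in some round the high latches form a set $X$ and no latch is low. The strong turn computes $q=a=\mathrm{fil}(X)$.

In the next round, the latches of $q$ are high and those of $S(q)\setminus q$ are low. The strong turn leaves $q$ unchanged and gives $a=q\cup S(q)$. In the round after that, the high latches are $q\cup S(q)$ and none is low. The strong turn then computes $\mathrm{fil}(q\cup S(q))$.

Pretraining has $X=\emptyset$. After round $r$, the machine has therefore made $\lfloor r/2\rfloor$ steps. The test node and the hardness argument are as in §A.7. If $\Psi$ simply negates its first bit, then $d=O(m)$ and $N=O(m^2)$, and the prediction changes $2^m-1$ times. $\square$

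## B Limitations

Our graphs are designed to be slow, and they do not contradict the benchmark results of Zeng et al. They rely on exponentially small differences in loss. Under $C_{\rm step}$ this is unavoidable: the proof of Proposition 2.3 shows that at most $N\log2/\Delta$ changes of owner can have $|\mu_i-\Delta_i|\ge\Delta$, for any $\Delta>0$.

We assume exact arithmetic and turns run to convergence. We do not analyze minibatch noise, weight decay, or the jointly trained variant Mowst$^\star$.
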